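# A SHORT PROOF OF THE CONTROL VARIATE CENTRAL LIMIT THEOREM FOR HADAMARD DIFFERENTIABLE QUANTITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A control variate (CV) can be applied to a nonlinear statistical quantity by evaluating that quantity at a reweighted empirical distribution. The main theorem of Lam and Wang (2025) says that this estimator is asymptotically normal with the variance of the best linear CV. We give a short, self-contained proof. The assumptions are i.i.d. data, a CV with finite positive variance, and Hadamard differentiability in the supremum norm of a Donsker class, with a square-integrable influence function. The proof rests on an elementary fact: a symmetric convex set containing most vertices of the cube contains a Euclidean ball of radius 1/2. It needs no uniform law of large numbers, no envelope condition, and no functional limit theorem for the weighted empirical process.

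## 1 INTRODUCTION

The CV method reduces Monte Carlo error by using an auxiliary output whose mean is known. When the target is a mean, the resulting estimator is a weighted average of the simulation outputs, with weights computed from the auxiliary output alone. Lam and Wang (2025) propose using the same weights for a nonlinear target, such as a quantile or a risk measure. Their Theorem 1 is a central limit theorem (CLT) showing that this attains the optimal variance reduction for the given CV, with no coefficient to calibrate.

This note concerns the proof of that theorem. Once the target is replaced by its linearization, the claim is the classical CLT for CVs. The work lies in showing that the linearization remains valid at a distribution whose weights depend on the whole sample.

Our contribution is a direct argument for this step. Hadamard differentiability gives a linearization that is uniform near compact sets, so it suffices to keep the weighted empirical process near such a set. Weights of $\pm1$ pose no problem, because they merely split the sample into two ordinary samples. Convexity then handles all weight vectors in a Euclidean ball at once, and the CV perturbation of the weights lies in such a ball.

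The original statement does not name the norm in which the target is differentiable. We use the supremum norm of an arbitrary Donsker class, as is standard. Section 5.1 shows that the statement is false without a link between the norm and the Donsker condition.

### 1.1 Related Works

The weighted form of the CV estimator comes from Hesterberg (1996) and Hesterberg and Nelson (1998). Lam and Wang (2025) outline a proof of their theorem through two lemmas on linear CVs, with a fixed and an estimated coefficient. They then assert that their estimator differs negligibly from the second of these. We use neither lemma, and we recover that assertion in Section 5.2.

The closest complete arguments go through a functional limit theorem. Arradi-Alaoui (2021) proves a Donsker theorem for the regression-weighted empirical measure, identifying its Gaussian limit by finite-dimensional convergence and asymptotic equicontinuity. The functional delta method (Van der Vaart 1998, Theorem 20.8) turns such a result into a CLT for smooth targets. Irish et al. (2026) treat the analogous weights in randomized trials with bounded covariates. They show that each stage of the weighting is Hadamard differentiable, and then apply the chain rule and the delta method. Our proof neither differentiates the weights nor finds the limit of the weighted process.

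Linearizing a Hadamard differentiable functional uniformly over a divergence ball around the empirical distribution is an idea from empirical likelihood; see Bertail (2006) and Duchi et al. (2021), the latter under a square-integrable envelope. Our Lemma 2 is a result of this kind with no envelope condition.

The individual ingredients are classical. Lemma 1 is the dual form of the inequality of Paley and Zygmund (1932), a device familiar from the study of random polytopes (e.g., Mendelson 2019). Attaching signs to the sample is the symmetrization idea of empirical process theory (Giné and Zinn 1984). What we add is their combination into a short proof.

## 2 CONTROL VARIATE WEIGHTS FOR A MEAN

Let $(X_i,Y_i)$, $i\ge1$, be i.i.d. copies of $(X,Y)$, and let $P$ be the distribution of $Y$. The CV $f(X)$ has known mean $\mu_f$ and variance in $(0,\infty)$. Write $f_i=f(X_i)$, and let $\bar f$ and $s_n^2=n^{-1}\sum_i(f_i-\bar f)^2$ be the sample mean and variance. The CV weights are

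$$W_i=\frac1n-\frac{(f_i-\bar f)(\bar f-\mu_f)}{ns_n^2}.$$

We ignore the event $s_n=0$, whose probability tends to zero. Summing gives

$$\sum_iW_i=1,\qquad \sum_i(nW_i-1)^2=\frac{n(\bar f-\mu_f)^2}{s_n^2}=O_P(1).\tag{1}$$

For a square-integrable $g(Y)$ with sample mean $\bar g$, we have

$$\sum_iW_i\,g(Y_i)=\bar g-\hat\beta_g(\bar f-\mu_f),\qquad \hat\beta_g=\frac{\sum_i(f_i-\bar f)g(Y_i)}{ns_n^2}.$$

By the law of large numbers, $\hat\beta_g\to\beta_g=\mathrm{Cov}(g(Y),f(X))/\mathrm{Var}(f(X))$. Replacing $\hat\beta_g$ by $\beta_g$ therefore costs $o_P(n^{-1/2})$, and the scalar CLT for $g(Y)-\beta_gf(X)$ gives the classical result

$$\sqrt n\Big(\sum_iW_i\,g(Y_i)-\mathbb E[g(Y)]\Big)\xrightarrow{d}\mathcal N\Big(0,\ \mathrm{Var}(g(Y))-\frac{\mathrm{Cov}(g(Y),f(X))^2}{\mathrm{Var}(f(X))}\Big).\tag{2}$$

## 3 THE NONLINEAR OBSTACLE AND HOW TO AVOID IT

Let $P_n$ be the empirical distribution of $Y_1,\dots,Y_n$. For a real-valued target $\varphi(P)$, the estimator of Lam and Wang (2025) is

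$$\varphi_{CV}(P_n)=\varphi(\tilde P_n),\qquad \tilde P_n=\sum_iW_i\delta_{Y_i}.$$

Their Eq. (5) prints an extra factor $1/n$ before this sum, which must be dropped because the weights already sum to one. We take $\varphi$ to be defined at $\tilde P_n$ with probability tending to one, as the statement requires.

The usual way to analyze $\varphi(\tilde P_n)$ is to repeat Section 2 uniformly over a class of functions $g$. This calls for $\sup_g|\hat\beta_g-\beta_g|\to0$, a uniform law of large numbers for the products $f(X)g(Y)$. That law takes extra work, since $f$ may be unbounded and a Donsker class need not have a square-integrable envelope. One must then derive the weak limit of the weighted process and apply the delta method.

We bypass these steps. To linearize $\varphi$, we use nothing about the weights except Eq. (1). We then need Eq. (2) for just one function, the influence function.

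## 4 THE CENTRAL LIMIT THEOREM AND ITS PROOF

**Theorem 1** Suppose that $0<\mathrm{Var}(f(X))<\infty$, that $\mathcal F$ is a $P$-Donsker class, and that $\varphi$ is Hadamard differentiable at $P$ in the supremum norm over $\mathcal F$, with influence function $IF_\varphi(\cdot\,;P)\in L^2(P)$. Then

$$\sqrt n\big(\varphi_{CV}(P_n)-\varphi(P)\big)\xrightarrow{d}\mathcal N(0,\sigma_{CV}^2),\qquad \sigma_{CV}^2=\big(1-\mathrm{Corr}(IF_\varphi(Y;P),f(X))^2\big)\sigma^2,$$

where $\sigma^2=\mathrm{Var}(IF_\varphi(Y;P))$, and $\sigma_{CV}^2=0$ if $\sigma^2=0$.

The terms have their usual meanings. Let $B=\ell^\infty(\mathcal F)$, and identify a signed measure with its integrals over $\mathcal F$. Probabilities of nonmeasurable events are outer probabilities.

- *Donsker* means that each $\delta_y-P$ lies in $B$ and that $G_n=\sqrt n(P_n-P)$ converges weakly in $B$ to a tight limit $G$.
- *Hadamard differentiable* means that there is a continuous linear $\varphi':B\to\mathbb R$ such that $(\varphi(Q_k)-\varphi(P))/t_k\to\varphi'(h)$ whenever $t_k\downarrow0$, $Q_k$ is in the domain of $\varphi$, and $(Q_k-P)/t_k\to h\in B_0$. Here $B_0$ is $B$ itself or, more generally, any closed subspace containing $G$ almost surely. Allowing a subspace accommodates quantiles.
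- The *influence function* is the derivative toward a point mass, $\psi(y)=IF_\varphi(y;P)=\varphi'(\delta_y-P)$. It has mean zero, because $n^{-1/2}\sum_i\psi(Y_i)=\varphi'(G_n)$ is bounded in probability.

We quote two textbook facts. The closed convex hull of a compact subset of a Banach space is compact (Rudin 1991, Theorem 3.20). Weak convergence implies $\limsup_k\mathbb P(G_k\notin C)\le\mathbb P(G\notin C)$ for every open set $C$ (Van der Vaart and Wellner 1996, Theorem 1.3.4).

We begin with the geometric fact. Below, $|\cdot|$ is the Euclidean norm and a *sign vector* is a point of $\{-1,1\}^n$.

**Lemma 1.** *If a convex set $V=-V$ in $\mathbb R^n$ contains more than $13/16$ of the sign vectors, then it contains every $a$ with $|a|\le1/2$.*

*Proof.* Suppose that $|a|\le1/2$ and $a\notin V$. Strictly separate $a$ from the symmetric polytope spanned by the sign vectors in $V$. This gives a unit vector $v$ with $|v\cdot\varepsilon|<v\cdot a\le1/2$ for every sign vector $\varepsilon\in V$.

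For a uniformly random sign vector $\varepsilon$, the sum $S=v\cdot\varepsilon$ has $\mathbb E[S^2]=1$ and $\mathbb E[S^4]\le3$. By the Cauchy–Schwarz inequality,

$$\tfrac34\le\mathbb E\big[S^2I(|S|\ge\tfrac12)\big]\le\sqrt{3\,\mathbb P(|S|\ge\tfrac12)}.$$

So at least $3/16$ of the sign vectors lie outside $V$, a contradiction. ∎

The next lemma moves the weights from inside $\varphi$ onto its influence function. The weights may depend on the data in any way and may be negative.

**Lemma 2.** *Let $\mathcal F$ and $\varphi$ be as in Theorem 1. For each $n$, let $w_1,\dots,w_n$ be random weights with $\sum_iw_i=1$ and $\sum_i(nw_i-1)^2=O_P(1)$. If $\varphi$ is defined at $Q_n=\sum_iw_i\delta_{Y_i}$ with probability tending to one, then*

$$\varphi(Q_n)-\varphi(P)=\sum_iw_i\,\psi(Y_i)+o_P(n^{-1/2}).$$

*Proof.* Define a linear map $T:\mathbb R^n\to B$ by $Tx=n^{-1/2}\sum_ix_i(\delta_{Y_i}-P)$, and put $a_i=nw_i-1$. Then

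$$H_n:=\sqrt n(Q_n-P)=G_n+Ta,\qquad \varphi'(H_n)=\sqrt n\sum_iw_i\,\psi(Y_i).$$

Fix $\alpha,\eta>0$. Choose $M>0$ with $\limsup_n\mathbb P(|a|>M)\le\alpha$, and set $L=1+4M$. Choose a compact $K\subset B_0$ with $\mathbb P(G\notin K)\le\alpha$. Replacing $K$ by the closed convex hull of $K\cup(-K)$, we may assume that it is convex and symmetric. Its open $\delta$-neighborhood $C$ is then convex and symmetric too.

*Step 1: the linearization is accurate on $LC$.* For some $\delta>0$,

$$\Big|\frac{\varphi(Q)-\varphi(P)}t-\varphi'(h)\Big|\le\eta\quad\text{whenever }0<t<\delta\text{ and }h=\frac{Q-P}t\in LC.\tag{3}$$

Otherwise there are violations with $t_k\to0$ and $\mathrm{dist}(h_k,LK)\to0$. By compactness, a subsequence of $h_k$ converges to some $h\in B_0$. Along it, both terms in Eq. (3) tend to $\varphi'(h)$, a contradiction. Fix such a $\delta$.

*Step 2: $H_n$ lies in $LC$ with high probability.* Let $p_k=\mathbb P(G_k\notin C)$ and $p_0=0$, so that $\limsup_kp_k\le\alpha$. A fixed sign vector $\varepsilon$ with $k$ plus signs splits the data into two i.i.d. samples, of sizes $k$ and $n-k$. If $G'$ and $G''$ are their empirical processes (zero for an empty sample), then

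$$T\varepsilon=\sqrt{k/n}\;G'-\sqrt{1-k/n}\;G'',\qquad\text{and hence}\qquad\mathbb P(T\varepsilon\notin2C)\le p_k+p_{n-k}.$$

Thus the expected fraction of sign vectors outside $V=\{x:Tx\in2C\}$ is at most $2\,\mathbb E[p_N]$, where $N\sim\mathrm{Binomial}(n,1/2)$. (If necessary, replace each of the $2^n$ events by a measurable cover.) Since $N\to\infty$ in probability, this bound has limit superior at most $2\alpha$.

By Markov's inequality, the probability that the fraction reaches $3/16$ has limit superior at most $32\alpha/3<11\alpha$. So, outside an event whose probability has limit superior at most $13\alpha$, the set $V$ satisfies the hypothesis of Lemma 1, $|a|\le M$, and $G_n\in C$. In that case $a/(2M)\in V$, so

$$H_n=G_n+Ta\in C+4MC=LC.$$

Applying Eq. (3) with $t=n^{-1/2}$ now gives

$$\limsup_n\,\mathbb P\Big(\big|\sqrt n(\varphi(Q_n)-\varphi(P))-\varphi'(H_n)\big|>\eta\Big)\le13\alpha.$$

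Since $\alpha$ and $\eta$ were arbitrary, the lemma follows. ∎

*Proof of Theorem 1.* By Eq. (1), Lemma 2 applies to the weights $W_i$. Hence $\sqrt n(\varphi_{CV}(P_n)-\varphi(P))=\sqrt n\sum_iW_i\psi(Y_i)+o_P(1)$. Now apply Eq. (2) with $g=\psi$, which has mean zero. ∎

## 5 FURTHER DISCUSSIONS

### 5.1 Meaning of the Donsker Condition

Lam and Wang (2025) phrase the Donsker condition in terms of the class of influence functions. If that class defines the norm, take it as $\mathcal F$ in Theorem 1. If $\varphi$ is instead differentiable in the supremum norm on distribution functions on $\mathbb R^d$, take $\mathcal F$ to be the indicators of lower orthants, which form a Donsker class for every $P$. Their condition then supplies $\psi\in L^2(P)$. Both readings are therefore covered, as is every other norm given by a Donsker class.

The norm cannot be left arbitrary. Let $P$ be uniform on $[0,1]$, let $m(Q)=\sum_yQ(\{y\})$ be the atomic mass of $Q$, and set

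$$\varphi(Q)=\int y\,dQ(y)+m(Q)^2.$$

Since $|m(Q)|\le\|Q-P\|_{TV}$, this functional is Fréchet differentiable at $P$ in total variation, with the bounded influence function $y-1/2$. Yet $m(\tilde P_n)=1$, so $\varphi(\tilde P_n)-\varphi(P)\to1$ in probability.

### 5.2 Other Weights

Throughout this subsection, $\mathcal F$ and $\varphi$ are as in Theorem 1.

**Uniform weights.** If $\varphi$ is also defined at $P_n$, Lemma 2 applies with $w_i=1/n$. Comparing the two expansions gives

$$\varphi_{CV}(P_n)=\varphi(P_n)-\beta_n(\bar f-\mu_f)+o_P(n^{-1/2})$$

for every $\beta_n$ converging in probability to $\beta_\psi$. This is the equivalence asserted by Lam and Wang (2025).

**Nonnegative weights.** A finite variance implies $\max_i|f_i-\bar f|=o_P(\sqrt n)$, and so $\max_i|nW_i-1|=o_P(1)$. All the weights are therefore positive with probability tending to one. Consequently $\varphi$ need not be defined on signed measures, and clipping negative weights and renormalizing leaves Theorem 1 unchanged.

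**Several CVs.** Let $f$ be vector-valued with finite, nonsingular covariance $\Sigma$ and sample covariance $S_n$. The regression weights satisfy

$$\sum_i(nW_i-1)^2=n(\bar f-\mu_f)^\top S_n^{-1}(\bar f-\mu_f)=O_P(1).$$

The same proof then gives the limiting variance $\sigma^2-c^\top\Sigma^{-1}c$, where $c=\mathrm{Cov}(f(X),\psi(Y))$.
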